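\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{When State Feedback Doubles an Echo State Network, and When It Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ehlers, Nurdin and Soh showed that adding a trained linear function of the state to the input of an echo state network (ESN) almost always lowers its error. In their experiments this was as good as doubling the number of nodes, or better. We determine the exact asymptotic number of nodes that feedback is worth for optimally designed ESNs on typical tasks, namely Volterra series of order $p$ with random, exponentially fading coefficients. Under mild bounds on the trained weights, feedback is never worth more than a factor of two. Feedback through the input attains this factor for linear tasks. For every order $p\ge2$ and uniformly distributed inputs, however, the factor is exactly one: an ESN with no feedback and one percent more nodes is eventually far more accurate. This lower bound extends to arbitrary reservoirs of bounded memory and arbitrary nonlinear feedback laws. Its cause is that the feedback shares a port with a continuous signal. If the inputs are binary, or if the feedback has its own port, the factor is two for every $p$.
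\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer processes a signal $\{u_k\}$ with a dynamical system that is built before the task is known. An echo state network (ESN) \cite{Jaeger} with $n$ nodes and one feedback loop has the form
\begin{align}
x_{k+1}&=\sigma(Ax_k+Bu_k+FV^\top x_k),\label{eq:state}\\
\hat y_k&=W^\top x_k+C,\label{eq:out}
\end{align}
where $\sigma(z)=(1+e^{-z})^{-1}$ acts on each component. The matrix $A$ and the vectors $B,F$ are hardware, while the gain $V$ and the readout $(W,C)$ are trained.

Ehlers, Nurdin and Soh \cite{ENS} proposed the choice $F=B$. It amounts to replacing $u_k$ by $u_k+V^\top x_k$, so it can be attached to an existing physical device. They proved that it lowers the training cost for almost every network and data set, but their theorem gives no size for the improvement. Their evidence on size is numerical: ten nodes with feedback matched twenty to thirty nodes without it. A factor of two is plausible, because feedback raises the number of trained parameters from $n+1$ to $2n+1$.

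Several earlier works bear on this question. Maass, Joshi and Sontag \cite{MJS} showed that nonlinear feedback with a nonlinear readout can make a fixed system universal. Luko\v{s}evi\v{c}ius \cite{Luko} trained linear feedback that enters through its own weights, so that $F\ne B$. Dambre et al.\ \cite{Dambre} proved that the total capacity of a reservoir on orthogonal targets is at most $n$. Their bound holds for each fixed $V$, but it does not cover a gain chosen after the target. For linear filters, feedback moves poles, and it is classical that free poles can double the exponent of approximation of analytic functions \cite{Parfenov,Prokhorov}. Nodes can also be saved by reading out delayed states \cite{Sakemi,Carroll}, and rational readouts with $2n+1$ parameters have recently been tested numerically \cite{Steinegger}. We know of no earlier error bound that determines the value of a trained gain in nodes, or that separates $F=B$ from a general $F$.

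The goal of this paper is to find that value exactly for a natural ensemble of tasks. The parameter count gives the right answer for linear tasks, for binary inputs and for a separate port. It gives the wrong answer for the scheme of \cite{ENS} on nonlinear tasks with continuous inputs. There the reservoir sees only the sum of input and feedback, while the target depends on the input alone. We show that an accurate readout of a nonlinear target can be used to separate the two summands. The feedback signal is thus essentially determined by $W$, and $V$ brings almost no freedom of its own.

Section \ref{sec:theory} defines the networks, the tasks and the node factor. Section \ref{sec:lower} states the main theorems and proves the lower bounds on the error. Section \ref{sec:upper} constructs matching ESNs, and Section \ref{sec:conclude} discusses the scope of the results.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb I$ for the identity matrix and $\mathbf 1$ for the all-ones vector. The expectation $\E$ is over the inputs, with the task held fixed. Implied constants may depend on parameters declared fixed, but not on $n$ or on the trained quantities.

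\section{Theory of Node Counting for ESNs with Feedback}\label{sec:theory}

\subsection{ESNs with a Feedback Port}

Fix an integer $p\ge1$ and real numbers $0<r<\rho<1$ and $\kappa>\max\{1,\ln(1/r)\}$. An ESN is a triple $(A,B,F)$ with $\|A\|\le4\rho$. We compare three schemes: \emph{no feedback} ($F=0$), \emph{input feedback} ($F=B$), and a \emph{free port} (any $F$). The trained parameters are \emph{admissible} if
\begin{equation}\label{eq:adm}
\|A+FV^\top\|\le4\rho,\qquad \|W\|\le e^{\kappa n},\qquad \E[(V^\top x_k)^2]\le n^{2\kappa}.
\end{equation}
The first condition is the convergence constraint of \cite{ENS} with a margin. Since $|\sigma'|\le1/4$, it makes Eq.~\eqref{eq:state} a contraction, and $x_k$ denotes the unique solution defined for all $k\in\mathbb Z$. The second condition allows exponentially large readouts. The third is automatic when $\|F\|\ge8n^{1/2-\kappa}$, because the first gives $|V^\top x_k|\le8\sqrt n/\|F\|$. In the ensemble of \cite{ENS}, $\|F\|=\|B\|$ is of order $\sqrt n$.

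\subsection{Random Volterra Tasks and the Node Factor}

The inputs are independent and either \emph{uniform} on $[-1,1]$ or \emph{binary}, that is, uniform on $\{-1,1\}$. For a multi-index $\alpha=(\alpha_1,\alpha_2,\dots)$ put
\[
|\alpha|=\sum_j\alpha_j,\qquad w(\alpha)=\sum_jj\alpha_j,\qquad P_\alpha(t)=\prod_jP_{\alpha_j}(t_j).
\]
For uniform inputs the $P_i$ are the orthonormal Legendre polynomials, as in \cite{Dambre}. For binary inputs we allow only $\alpha_j\le1$ and take $P_0=1$, $P_1(t)=t$. In both cases the $P_\alpha$ are orthonormal and $|P_\alpha|\le3^{|\alpha|/2}$. The task is
\begin{equation}\label{eq:task}
y_k=f(u_{k-1},u_{k-2},\dots),\qquad f=\sum_{1\le|\alpha|\le p}g_\alpha r^{w(\alpha)}P_\alpha,
\end{equation}
where the $g_\alpha$ are independent standard Gaussians. A term involving the lags $j_1,\dots,j_i$ thus has size $r^{j_1+\dots+j_i}$. For a given $n$-node ESN and a given task, let
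\[
\cE_n=\inf_{(V,W,C)\text{ admissible}}\big(\E[(y_k-\hat y_k)^2]\big)^{1/2}.
\]
This is the error after globally optimal training on unlimited data.

Let $\cI_D$ be the set of indices in Eq.~\eqref{eq:task} with $w(\alpha)\le D$, and let $M_D=|\cI_D|$. There are $\binom Dp$ ordered $p$-tuples of lags with sum at most $D$. Shorter tuples and tuples with a repeated lag number $O(D^{p-1})$. Hence $M_D\sim D^p/(p!)^2$, and the number of terms of size at least $\epsilon$ is asymptotic to
\[
\cN(\epsilon)=\frac1{(p!)^2}\left(\frac{\ln\epsilon}{\ln r}\right)^p.
\]
We put $\cN(\epsilon)=0$ for $\epsilon\ge1$ and $\cN(0)=\infty$. A scheme has \emph{node factor} $c$ if the following two statements hold.
\begin{itemize}
\item[(i)] For every sequence of $n$-node ESNs of the scheme, $\limsup_n\cN(\cE_n)/n\le c$ for almost every task.
\item[(ii)] For some sequence of $n$-node ESNs of the scheme, $\lim_n\cN(\cE_n)/n=c$ for almost every task.
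\end{itemize}
By conditioning, (i) also applies to random ESNs drawn independently of the task.

\section{Limits on the Superiority of ESNs with Feedback}\label{sec:lower}

We begin with the full classification.

\begin{theorem}[Exact node factors]\label{thm:main}
The node factors exist and take the following values.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Scheme and inputs & $p=1$ & $p\ge2$\\\hline
No feedback, uniform or binary inputs & $1$ & $1$\\\hline
Input feedback, uniform inputs & $2$ & $\mathbf 1$\\\hline
Input feedback, binary inputs & $2$ & $2$\\\hline
Free port, uniform or binary inputs & $2$ & $2$\\\hline
\end{tabular}
\end{center}
\end{theorem}

The first row says that $\cN(\epsilon)$ is asymptotically the number of nodes needed without feedback. The bold entry is the main point, and it requires neither the ESN structure nor linearity of the feedback.

\begin{theorem}[Input feedback saves only $o(n)$ nodes on nonlinear tasks]\label{thm:general}
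Let $p\ge2$ and let the inputs be uniform. For each $n$ let $X_n:\R^L\to\R^n$ be measurable, where $L=O(n)$, and let $R_n\ge1$ satisfy $\ln R_n=o(n^{1/p})$. Let $\cE_n^*$ be the infimum of the root-mean-square error of
\[
\hat y_k=W^\top X_n(v_{k-1},\dots,v_{k-L})+C,\qquad v_k=u_k+\phi(u_{k-1},u_{k-2},\dots),
\]
over all $W,C$ and all measurable $\phi$ with $\E[\phi^2]\le R_n^2$. Then $\limsup_n\cN(\cE_n^*)/n\le1$ for almost every task.
\end{theorem}

The law $\phi$ may depend on the task in any way, so this model has infinitely many trained parameters.

\subsection{Preliminary Definitions and Relations}

Call a task \emph{$D$-tame} if $|g_\alpha|\le\max\{D,w(\alpha)\}$ for all $\alpha$. The number of indices of weight $w$ grows polynomially in $w$. By the Borel--Cantelli lemma, almost every task is therefore $D$-tame for all large $D$. Let $f_D$ be the part of Eq.~\eqref{eq:task} indexed by $\cI_D$. A $D$-tame task is also $2D$-tame, and it satisfies
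\begin{equation}\label{eq:tail}
\sup_{\|t\|_\infty\le1}|f(t)-f_D(t)|\le D^{O(1)}r^D.
\end{equation}

We use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: if $m\ge d$, then $m$ real polynomials of degree at most $q$ in $d$ variables realize at most $(8eqm/d)^d$ sign vectors in $\{-1,0,1\}^m$. Sign counting is a standard route to lower bounds for typical targets; see, e.g., \cite{MMR}.

\begin{lemma}[Gaussian vectors avoid rational images]\label{lem:tube}
Let $\Psi=(Q_1,\dots,Q_M)/Q_0$, where the $Q_i$ are polynomials of degree at most $q$ in $d\le M$ variables. Let $0<\eta<1\le K$ and let $g$ be standard Gaussian in $\R^M$. The probability that $\|g\|_\infty\le K$ and $\|g-\Psi(\xi)\|_\infty<\eta$ for some $\xi$ with $Q_0(\xi)>0$ is at most
\[
(160qKM)^d\,2^M\eta^{M-d}.
\]
\end{lemma}

\begin{proof}
There are at most $7KM/\eta$ polynomials $Q_i-j\eta Q_0$ with $1\le i\le M$ and $|j|\le\lceil K/\eta\rceil+1$. They realize at most $(160qKM/\eta)^d$ sign vectors. When $Q_0(\xi)>0$ and $\|\Psi(\xi)\|_\infty\le K+\eta$, the sign vector confines $\Psi(\xi)$ to a cube of side $\eta$. It then confines $g$ to a cube of side $3\eta$, whose Gaussian measure is at most $(2\eta)^M$.
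\end{proof}

\subsection{Feedback at Most Doubles the Number of Nodes}

\begin{lemma}[Bound by the number of trained parameters]\label{lem:cap}
For either input law and every sequence of ESNs, $\limsup_n\cN(\cE_n)/n\le2$ for almost every task. Without feedback the bound is $1$.
\end{lemma}

\begin{proof}
We use only the first two conditions in Eq.~\eqref{eq:adm}. If $F\neq0$, we may rescale $V$ so that $\|F\|=1$, and admissible gains then have $\|V\|\le8$.

We first extend the state to complex gains. Choose $\omega\in(0,1]$ with $\rho'=\rho/\cos^2(\omega/2)<1$. On the strip $|\mathrm{Im}\,z|\le\omega$,
\[
|\sigma'(z)|=\frac1{4|\cosh(z/2)|^2}\le\frac{\rho'}{4\rho}<1.
\]
Put $h=(1-\rho')\omega/(16\sqrt n)$. Let $V_0$ be an admissible gain with states $x_k$, and let $\Delta\in\mathbb C^n$ have $\|\Delta\|\le h$. Apply the update with gain $V_0+\Delta$ to a complex state $x_k+\xi$, where $\|\xi\|\le\omega/8$. The argument of $\sigma$ differs from its original real value by
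\[
(A+FV_0^\top)\xi+F\Delta^\top(x_k+\xi).
\]
This vector has norm at most $\rho\omega/2+(1-\rho')\omega/8<\omega$. The new state is therefore within $\rho'\omega/8+(1-\rho')\omega/8=\omega/8$ of $x_{k+1}$. On these balls the update has Lipschitz constant at most $\rho'+h<1$. Iterates started at $x_{-j}$ thus converge uniformly as $j\to\infty$. Their limit extends $x_0(V)$ holomorphically to $\|V-V_0\|<h$, with norm at most $2\sqrt n$.

The same holds for $\Xi_\alpha(V)=\E[x_0(V)P_\alpha(u_{-1},u_{-2},\dots)]$. By Cauchy's estimate on complex lines through $V_0$, its Taylor polynomial of degree $q$ has error at most $2^{1-q}\sqrt n$ on $\|V-V_0\|\le h/2$. The admissible gains are covered by $(1+32/h)^n=e^{O(n\ln n)}$ such balls.

Let $d=2n$, or $d=n$ if there is no feedback. Fix $\delta\in(0,1)$, let $D$ be the least integer with $M_D\ge(1+\delta)d$, and put $\epsilon=r^{(1+\delta)D}$. Then $D$ is of order $n^{1/p}$, and some $q=O(n)$ gives $e^{\kappa n}2^{1-q}\sqrt n\le\epsilon$. If $\cE_n<\epsilon$, orthonormality yields admissible $V,W$ with
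\[
|g_\alpha r^{w(\alpha)}-W^\top\Xi_\alpha(V)|<\epsilon\qquad(\alpha\in\cI_D).
\]
Hence $(g_\alpha)_{\alpha\in\cI_D}$ is within $\eta=2r^{\delta D}$, in the maximum norm, of the image of one of $e^{O(n\ln n)}$ fixed polynomial maps of degree $q+1$ in $d$ variables. When $F=0$, a single linear map of $W$ suffices.

By Lemma \ref{lem:tube}, the probability that the task is $D$-tame and $\cE_n<\epsilon$ is at most $e^{O(n\ln n)}\eta^{\delta n}$, which is summable. Almost every task therefore has $\cE_n\ge\epsilon$ for all large $n$. Since $\cN(\epsilon)\sim(1+\delta)^{p+1}d$, letting $\delta\to0$ along a sequence completes the proof.
\end{proof}

\subsection{Lemmas for Recovering a Nonlinear Task from the Port Signal}

In this subsection and the next we work under the hypotheses of Theorem \ref{thm:general}. Fix $\delta\in(0,1)$, let $D$ be the least integer with $M_D\ge(1+3\delta)n$, and set
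\[
M=M_D,\qquad\epsilon=r^{(1+\delta)D},\qquad\eta=r^{\delta D/2},\qquad N=\lceil1600p^29^p/\delta\rceil n.
\]
We take $n$ large, so that $M\le5n$. Note that $D=O(\sqrt n)$.

Let $\cK=\{\alpha:\alpha_1\ge p-1\}$, and call the $g_\alpha$ with $\alpha\in\cK$ the \emph{pilot coefficients}. At most $D+2=o(n)$ of them are indexed by $\cI_D$. This is where $p=1$ differs, since then every coefficient is a pilot. As a polynomial in its first argument,
\begin{equation}\label{eq:pilot}
f(t)=at_1^p+\Big(b+\sum_{j\ge1}\theta_jt_{j+1}\Big)t_1^{p-1}+(\text{terms of degree at most $p-2$ in $t_1$}).
\end{equation}
Here $a$, $b$ and the $r^{-j}\theta_j$ are fixed nonzero multiples of distinct pilot coefficients, with a multiplier independent of $j$. Put $\theta_0=pa$ and $z_k=\sum_{j\ge0}\theta_ju_{k-j}$.

\begin{lemma}[Invertibility of the pilot filter]\label{lem:pilot}
For almost every choice of pilot coefficients there are real numbers $\psi_j$, decaying exponentially in $|j|$, such that $u_k=\sum_{j\in\mathbb Z}\psi_jz_{k-j}$ for every bounded input sequence.
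\end{lemma}

\begin{proof}
Almost surely $\Theta(\lambda)=\sum_{j\ge0}\theta_j\lambda^j$ is holomorphic for $|\lambda|<1/r$, and $\theta_1\ne0$. Its imaginary part on the unit circle is then real-analytic, not identically zero, and independent of $\theta_0$. That imaginary part has finitely many zeros, so only finitely many values of $\theta_0$ give $\Theta$ a zero on the circle. These values have probability zero. Take the $\psi_j$ to be the Laurent coefficients of $1/\Theta$ on an annulus containing the circle.
\end{proof}

We now fix such pilot coefficients and allow constants to depend on them. Call $J\subset\cI_D\setminus\cK$ \emph{large} if $|J|\ge(1+\delta)n$, and define the matrix
\[
\Phi_J(u)=\big(P_\alpha(u_k,u_{k-1},\dots)\big)_{1\le k\le N,\ \alpha\in J}.
\]

\begin{lemma}[A short trajectory identifies most coefficients]\label{lem:gram}
With probability at least $3/4$ over the inputs, some large $J$ has $\|\Phi_J(u)c\|\ge\|c\|/M$ for all $c\in\R^J$.
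\end{lemma}

\begin{proof}
The set $I=\cI_D\setminus\cK$ has at least $(1+2\delta)n$ elements. Let $G=\Phi_I^\top\Phi_I/N$, so that $\E[G]=\mathbb I$. Each entry of $G$ is an average of $N$ time shifts of a variable that is bounded by $3^p$ and involves at most $2p$ inputs. Each shift shares an input with at most $4p^2$ shifts. The entry therefore has variance at most $4p^29^p/N$.

The number of eigenvalues of $G$ below $1/2$ is at most $4\,\mathrm{Tr}[(G-\mathbb I)^2]$. Its expectation is at most $16p^29^pM^2/N\le\delta n/4$. By Markov's inequality, with probability at least $3/4$ we have $G\succeq\frac12UU^\top$ for a matrix $U$ with at least $(1+\delta)n$ orthonormal columns.

Choose rows $J$ so that the square submatrix $U_J$ has the largest possible absolute determinant. By Cramer's rule, the entries of $UU_J^{-1}$ lie in $[-1,1]$. Hence $\|U_J^{-1}\|=\|UU_J^{-1}\|\le M$, and
\[
\Phi_J^\top\Phi_J\succeq\tfrac N2U_JU_J^\top\succeq M^{-2}\mathbb I.\qedhere
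\]
\end{proof}

Next we describe an experiment on a system with feedback law $\phi$. Write $\phi_k=\phi(u_{k-1},u_{k-2},\dots)$. At each time $-2n\le k\le N+n$, put $u_{k,1}=u_k$ and draw independent uniform alternatives $u_{k,2},\dots,u_{k,p}$. The alternatives do not affect later times. Define
\begin{align}
v_{k,i}&=u_{k,i}+\phi_k,\qquad y_{k,i}=f(u_{k,i},u_{k-1},u_{k-2},\dots),\nonumber\\
\hat y_{k,i}&=W^\top X_n(v_{k,i},v_{k-1},\dots,v_{k-L+1})+C.\label{eq:probe}
\end{align}
The \emph{transcript} $Z\in\R^H$ lists the $L$ values $v_k$ preceding time $-2n$, followed by all the $v_{k,i}$. Its length is $H=O(n)$.

Given everything drawn before time $k$, the entries of $Z$ at time $k$ are independent and uniform on an interval of length two. Consequently, for every $\phi$ and every Borel set $\mathcal B\subset\R^H$,
\begin{equation}\label{eq:density}
\mathbb P(Z\in\mathcal B)\le2^{-H}\,\mathrm{vol}(\mathcal B).
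\end{equation}
This limits how much the feedback can tell the reservoir about the task. Below we discard the null set of transcripts in which two entries at the same time coincide.

\begin{lemma}[Decoding without knowledge of the feedback law]\label{lem:decode}
For every $Z$ and every large $J$ there is a rational map $\Psi_{Z,J}:\R^{n+1}\to\R^J$ with the following properties.
\begin{itemize}
\item[(a)] Its numerators and common denominator have degree at most $2pM$. They depend on the task only through $(g_\alpha)_{\alpha\notin J}$, and they do not depend on $\phi$.
\item[(b)] Let $n$ be large. Suppose that the task is $D$-tame, that $\E[\phi^2]\le R_n^2$, and that $(\phi,W,C)$ has error below $\epsilon$. Then with probability at least $1/2$ the transcript satisfies $\|Z\|_\infty\le1+nR_n$ and, for some large $J$, the denominator is positive at $(W,C)$ and
\begin{equation}\label{eq:decode}
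\|\Psi_{Z,J}(W,C)-(g_\alpha)_{\alpha\in J}\|_\infty<\eta.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $Z$, Eq.~\eqref{eq:probe} makes each $\hat y_{k,i}$ a linear function of $(W,C)$. Define the affine functions
\begin{align}
\hat z_k&=\sum_{i=1}^p\frac{\hat y_{k,i}}{\prod_{i'\ne i}(v_{k,i}-v_{k,i'})}-a\sum_{i=1}^p(v_{k,i}-v_{k,1})-b,\label{eq:divdiff}\\
\hat u_k&=\sum_{|j|\le n}\psi_j\hat z_{k-j}\qquad(-n\le k\le N).\nonumber
\end{align}
Let $\hat\Phi=\Phi_J(\hat u)$, and let $Y\in\R^N$ have entries
\[
Y_k=\hat y_{k,1}-\sum_{\alpha\in\cI_{2D}\setminus J}g_\alpha r^{w(\alpha)}P_\alpha(\hat u_k,\hat u_{k-1},\dots).
\]
These are well defined because $2D\le n$, and they are polynomials of degree at most $p$ in $(W,C)$. Set
\[
\hat c=(\hat\Phi^\top\hat\Phi)^{-1}\hat\Phi^\top Y,\qquad(\Psi_{Z,J})_\alpha=r^{-w(\alpha)}\hat c_\alpha.
\]
Cramer's rule gives the degree bound, with denominator $\det(\hat\Phi^\top\hat\Phi)$. Since $J$ contains no pilot index, (a) follows.

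For (b), each $y_{k,i}-\hat y_{k,i}$ has the same law as $y_0-\hat y_0$. Chebyshev's inequality and a union bound show that, with probability $1-O(1/n)$,
\[
|y_{k,i}-\hat y_{k,i}|\le n\epsilon,\qquad|u_{k,i}-u_{k,i'}|\ge n^{-2},\qquad\|Z\|_\infty\le1+nR_n
\]
for all $k$ and all $i\ne i'$. With probability at least $1/2$, the conclusion of Lemma \ref{lem:gram} holds as well. We work on this event and use the set $J$ that it provides.

The unknown $\phi_k$ cancels in $v_{k,i}-v_{k,i'}=u_{k,i}-u_{k,i'}$. If $\hat y_{k,i}$ is replaced by $y_{k,i}$, the first sum in Eq.~\eqref{eq:divdiff} is therefore the divided difference of $f(\cdot,u_{k-1},\dots)$ at the $p$ points $u_{k,i}$. By Eq.~\eqref{eq:pilot}, this divided difference equals
\[
a\sum_iu_{k,i}+b+\sum_{j\ge1}\theta_ju_{k-j},
\]
so the right side of Eq.~\eqref{eq:divdiff} becomes exactly $z_k$. It follows that $|\hat z_k-z_k|\le n^{O(1)}\epsilon$. Truncating the series in Lemma \ref{lem:pilot} costs an amount exponentially small in $n$, which is $o(\epsilon)$. Thus
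\begin{equation}\label{eq:uhat}
|\hat u_k-u_k|\le n^{O(1)}\epsilon\qquad(-n\le k\le N).
\end{equation}

Each $P_\alpha$ has a bounded gradient when its arguments lie in $[-2,2]$. Eq.~\eqref{eq:uhat} gives $\|\hat\Phi-\Phi_J(u)\|\le n^{O(1)}\epsilon$, so the least singular value of $\hat\Phi$ is at least $1/(2M)$. In particular the denominator is positive. For $c=(g_\alpha r^{w(\alpha)})_{\alpha\in J}$ we have
\[
(Y-\hat\Phi c)_k=\hat y_{k,1}-f_{2D}(\hat u_k,\hat u_{k-1},\dots).
\]
This is at most $n^{O(1)}\epsilon$ in absolute value, by the bound on $y_{k,1}-\hat y_{k,1}$, Eq.~\eqref{eq:tail} at level $2D$, Eq.~\eqref{eq:uhat} and tameness. Hence $\|\hat c-c\|\le2M\|Y-\hat\Phi c\|\le n^{O(1)}\epsilon$. The left side of Eq.~\eqref{eq:decode} is then at most $n^{O(1)}r^{\delta D}<\eta$.
\end{proof}

\subsection{Proving the Lower Bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
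Keep the pilot coefficients fixed. For a $D$-tame task $g$, let $\mathcal B_g$ be the set of $Z\in[-1-nR_n,1+nR_n]^H$ for which Eq.~\eqref{eq:decode} holds, with positive denominator, for some large $J$ and some $(W,C)$. For other tasks let $\mathcal B_g$ be empty. It suffices to consider rational $(W,C)$, so the condition $Z\in\mathcal B_g$ is jointly measurable.

Fix $Z$ and $J$, and condition on $(g_\alpha)_{\alpha\notin J}$. The map $\Psi_{Z,J}$ is then fixed by Lemma \ref{lem:decode}(a), while $(g_\alpha)_{\alpha\in J}$ is standard Gaussian. Apply Lemma \ref{lem:tube} with $d=n+1$ and $K=D$, and sum over at most $2^M$ sets $J$. This gives, for every $Z$,
\[
\mathbb P_g(Z\in\mathcal B_g)\le e^{O(n\ln n)}\eta^{\delta n-1}.
\]
By Fubini's theorem and Markov's inequality,
\[
\mathbb P_g\big(\mathrm{vol}(\mathcal B_g)\ge2^{H-1}\big)\le2(1+nR_n)^He^{O(n\ln n)}\eta^{\delta n-1}=r^{(\delta^2/2-o(1))nD}.
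\]
Here we used $H=O(n)$ and $\ln(nR_n)=o(D)$. The bound is summable.

On the other hand, if $g$ is $D$-tame and $\cE_n^*<\epsilon$, then Lemma \ref{lem:decode}(b) and Eq.~\eqref{eq:density} force $\mathrm{vol}(\mathcal B_g)\ge2^{H-1}$. Almost every task therefore has $\cE_n^*\ge\epsilon$ for all large $n$. Finally $\cN(\epsilon)\sim(1+\delta)^p(1+3\delta)n$, and we let $\delta\to0$ along a sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}, statement (i)}]
Lemma \ref{lem:cap} covers every entry except the bold one. With input feedback, the state obeys $x_{k+1}=\sigma(Ax_k+Bv_k)$, where $v_k=u_k+V^\top x_k$. Let $X_n(v_{k-1},\dots,v_{k-L})$ be the state obtained by running this recursion from zero at time $k-L$. The map $X_n$ depends only on $(A,B)$, and $\|x_k-X_n\|\le\rho^L\sqrt n$.

Some $L=O(n)$ gives $e^{\kappa n}\rho^L\sqrt n\le e^{-n}$. With $R_n=n^\kappa$ we obtain $\cE_n\ge\cE_n^*-e^{-n}$. Theorem \ref{thm:general} gives $\cE_n^*\ge e^{-O(\sqrt n)}$, so eventually $\cE_n\ge\cE_n^*/2$. A constant factor in the error does not affect $\limsup\cN(\cE_n)/n$.
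\end{proof}

\section{Construction of Optimal ESNs}\label{sec:upper}

We now prove statement (ii) for every entry of Theorem \ref{thm:main}. By (i), it suffices to bound the errors from above. Fix $s\in(r,\rho)$.

\subsection{A Convergent Delay Line}

We use a distributed shift register \cite{White}, oriented so that the offset of the sigmoid cancels. Let $e_1,\dots,e_m$ be an orthonormal basis of $\mathbf1^\perp\subset\R^{m+1}$, and let $\Sigma=\sum_{j<m}e_{j+1}e_j^\top$.

\begin{lemma}[Small-signal linearization]\label{lem:line}
Let $\|G\|\le\rho$, $G\mathbf1=0$, $\beta>0$ and $|u_k|\le2$. The solution of $x_{k+1}=\sigma(4Gx_k+4\beta e_1u_k)$ satisfies, uniformly in $m$,
\[
\|x_k-\tfrac12\mathbf1-\beta\zeta_k\|=O(\beta^3),\qquad\zeta_k=\sum_{j\ge1}G^{j-1}e_1u_{k-j}.
\]
\end{lemma}

\begin{proof}
The centered state $\xi_k=x_k-\frac12\mathbf1$ obeys $\xi_{k+1}=\tau(G\xi_k+\beta e_1u_k)$, where $\tau(z)=\frac12\tanh2z$. Since $|\tau(z)|\le|z|$, both $\xi_k$ and the argument of $\tau$ have norm at most $2\beta/(1-\rho)$. Since $|\tau(z)-z|\le\frac43|z|^3$, each step adds an error of norm $O(\beta^3)$ to the linear recursion. These errors sum geometrically.
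\end{proof}

\subsection{Linear Tasks}

Let $p=1$. Then $y_k=\sum_{j\ge1}h_ju_{k-j}$, where $h_j$ is a fixed multiple of $g_jr^j$. Take $m=n-1$, $\beta=r^m$, $A=4s\Sigma$ and $F=B=4\beta e_1$. For a polynomial $q(\lambda)=1+\sum_{j=1}^mq_j\lambda^j$, write $d_i$ for the coefficients of $q(\lambda)\sum_jh_j\lambda^j$. Set
\[
V=-\frac1\beta\sum_{j=1}^mq_js^{1-j}e_j,\qquad W=\frac1\beta\sum_{j=1}^md_js^{1-j}e_j,\qquad C=0.
\]

We choose $q$ by a Pad\'e condition, omitting the lowest powers so that the loop gain stays small. Let $l=m-\lceil\ln^2m\rceil$, and let $T=(g_{1+i+j})_{0\le i,j<l}$. Lemma \ref{lem:hankel} in the appendix and the Borel--Cantelli lemma give $\|T^{-1}\|\le m^4$ for all large $m$, almost surely. We may also assume that the task is $m$-tame. Put
\[
c=-T^{-1}(g_{m+1},\dots,g_{m+l})^\top,\qquad q_{m-j}=r^{m-j}c_j\quad(0\le j<l),
\]
and set the other $q_j$, $j\ge1$, to zero. Then $d_i=0$ for $m<i\le m+l$. Moreover $\|c\|\le m^{O(1)}$ and $|d_i|\le i\,m^{O(1)}r^i$ for all $i$. Hence
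\[
\beta\|V\|\le m^{O(1)}(r/s)^{\ln^2m}\to0,\qquad\|W\|\le m^{O(1)}r^{-m}.
\]
We have $A+BV^\top=4G$ with $G=s\Sigma+\beta e_1V^\top$. For large $m$, Lemma \ref{lem:line} applies and gives $V^\top x_k=O(\beta\|V\|)$. All three conditions in Eq.~\eqref{eq:adm} therefore hold.

Let $\tilde v_k=u_k+\beta V^\top\zeta_k=O(1)$. From $\zeta_{k+1}=s\Sigma\zeta_k+e_1\tilde v_k$ we get $e_j^\top\zeta_k=s^{j-1}\tilde v_{k-j}$. Thus $u_k=\tilde v_k+\sum_jq_j\tilde v_{k-j}$, and
\[
y_k=\sum_{i\ge1}d_i\tilde v_{k-i},\qquad\hat y_k=\sum_{i=1}^md_i\tilde v_{k-i}+O(\beta^3\|W\|).
\]
The error is at most $m^{O(1)}r^{m+l}=r^{(2-o(1))n}$. This attains the factor two for input feedback, and hence for a free port. The choice $q=1$ uses no feedback and has error at most $m^{O(1)}r^m$, which attains the factor one.

\subsection{Nonlinear Tasks}

Let $p\ge2$. Call $\cL\subset\cI_D$ \emph{downward closed} if $0\ne\gamma\le\alpha\in\cL$ implies $\gamma\in\cL$. The next lemma uses Mhaskar's method of extracting monomials by finite differences \cite{Mhaskar}.

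\begin{lemma}[One node for each polynomial feature]\label{lem:features}
For downward closed $\cL\subset\cI_D$ there is a pair $(A,B)$ with $|\cL|+D+2$ nodes, $\|A\|\le4s+o(1)$ and $\|B\|=o(1)$, with the following property. For each $\alpha\in\cL$ there is a vector $W_\alpha$ such that $\|W_\alpha\|\le D^{O(1)}r^{-4pD}$ and
\[
|W_\alpha^\top x_k-P_\alpha(v_{k-1},v_{k-2},\dots)|\le D^{O(1)}r^{3D}
\]
whenever $x_{k+1}=\sigma(Ax_k+Bv_k)$ and $|v_k|\le2$ for all $k$.
\end{lemma}

\begin{proof}
Take the delay line with $m=D$, $G=s\Sigma$ and $\beta=r^{2D}$. Put $t_1=v_k$, and let $t_{j+1}$ be the inner product of its state at time $k$ with $\beta^{-1}s^{1-j}e_j$. By Lemma \ref{lem:line}, $t_{j+1}=v_{k-j}+O(r^{3D})$.

Add one node with no incoming weights. Its state is $1/2$, so it supplies constants. For each $\gamma\in\cL$, add a node whose state at time $k+1$ is $\sigma(b+\mu\gamma^\top t)$, where $b=D^{-p}$ and $\mu=r^{4D}$. The column of $A$ that supplies the biases has norm $O(D^{-p/2})$. All other new weights are $O(r^D)$. This proves the bounds on $A$ and $B$.

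Applying the fundamental theorem of calculus $|\alpha|$ times gives
\[
\sum_{\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\binom\alpha\gamma\sigma(b+\mu\gamma^\top t)=\mu^{|\alpha|}t^\alpha\big(\sigma^{(|\alpha|)}(b)+O(\mu)\big).
\]
Each derivative of $\sigma$ is analytic and not identically zero, so $|\sigma^{(j)}(b)|\ge D^{-O(1)}$ for $j\le p$ and large $D$. Every monomial indexed by $\cL$ can therefore be read out with the stated norm and accuracy. Each $P_\alpha$ is a bounded combination of the monomials $t^\gamma$ with $\gamma\le\alpha$.
\end{proof}

In each construction below, we take the largest $D$ that fits in $n$ nodes and leave any remaining nodes disconnected. We assume that the task is $D$-tame. The readouts will have norm $e^{O(D)}$, which is below $e^{\kappa n}$ because $D=O(\sqrt n)$.

\emph{No feedback.} Use $\cL=\cI_D$ and read out $f_D$. Then $M_D\sim n$, and the error is at most $D^{O(1)}r^D$ by Eq.~\eqref{eq:tail}. This attains the factor one.

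\emph{A free port.} Let $\cL$ consist of those $\alpha\in\cI_D$ for which $|\alpha|<p$ or the smallest lag is odd. This set is downward closed. Lowering every lag by one maps $\cI_D\setminus\cL$ bijectively onto the indices of order $p$ in $\cL\cap\cI_{D-p}$. Hence $|\cL|\sim M_D/2$, and
\[
f_D(t_1,t_2,\dots)=f^{(1)}(t_1,t_2,\dots)+f^{(2)}(t_2,t_3,\dots),
\]
where $f^{(1)},f^{(2)}$ are combinations of the $P_\alpha$, $\alpha\in\cL$, with coefficients bounded by $D$. Let $W_1,W_2$ be their readouts from Lemma \ref{lem:features}. Put $\nu=r^{(4p+1)D}$ and $V=\nu W_2$, so that $\|V\|\le D^{O(1)}r^D$.

Add a node $x^*$ that receives only the feedback, with $F$ its coordinate vector. The gain is admissible for large $D$, and the other nodes are unaffected. Since $x_k^*=\sigma(\nu W_2^\top x_{k-1})$, the output
\[
\hat y_k=W_1^\top x_k+4\nu^{-1}(x_k^*-\tfrac12)
\]
is within $D^{O(1)}r^D$ of $y_k$. Now $M_D\sim2n$, so the factor two is attained. The loop acts here as a delayed readout, in the spirit of \cite{Sakemi,Carroll}.

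\emph{Input feedback with binary inputs.} Keep $\cL$, $W_1$, $W_2$ and $V$, but take $F=B$. The gain is again admissible, and the reservoir receives $v_k=u_k+\phi_k$ with $\phi_k=\nu W_2^\top x_k$. We have $|\phi_k|\le\|V\|\sqrt n\le1$, so Lemma \ref{lem:features} applies and improves this to $|\phi_k|\le D^{O(1)}\nu$. Since $u_k^2=1$,
\[
v_k^3-v_k=2\phi_k+O(\phi_k^2).
\]
In place of $x^*$, use two nodes with next states $\sigma(4\nu v_k)$ and $\sigma(8\nu v_k)$. We have $\sigma(4z)=\frac12+z-\frac43z^3+O(z^5)$. An affine combination of these two nodes with weights $O(\nu^{-3})$ therefore equals $v_k^3-v_k+O(\nu^2)$.

Dividing by $2\nu$ recovers $W_2^\top x_k$ one step later, with error at most $D^{O(1)}\nu$. Replacing $v$ by $u$ in $f^{(1)}$ and $f^{(2)}$ also costs at most $D^{O(1)}\nu$. The total error is again at most $D^{O(1)}r^D$, with $M_D\sim2n$. This completes the proof of Theorem \ref{thm:main}. \hfill$\square$

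\begin{corollary}[A few more nodes outperform optimal input feedback]\label{cor}
Let $p\ge2$, let the inputs be uniform, and let $\delta>0$. There are $c>0$ and ESNs without feedback, with $\lfloor(1+\delta)n\rfloor$ nodes and errors $\cE_n'$, such that the following holds. For every sequence of $n$-node ESNs with input feedback and almost every task,
\[
\cE_n'\le e^{-cn^{1/p}}\cE_n\qquad\text{for all large }n.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, eventually $\cN(\cE_n')\ge(1+2\delta/3)n$ and $\cN(\cE_n)\le(1+\delta/3)n$. Inverting $\cN$ gives the claim.
\end{proof}

\section{Discussions and Conclusion}\label{sec:conclude}

We have determined how far the improvement found in \cite{ENS} can be taken on random Volterra tasks. Doubling is the most that one linear feedback loop can achieve, and input feedback achieves it on linear tasks and on binary signals. On nonlinear tasks with uniform inputs it saves a vanishing fraction of the nodes, and a nonlinear feedback law does no better. The convenience of reusing the input port thus costs exactly a factor of two in nodes.

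Some bound on the feedback power is necessary in Theorem \ref{thm:general}. Without one, a constant signal $\phi=3j$ could name the $j$th polynomial with rational coefficients in $L$ variables. A single measurable feature could then recover $j$, subtract $3j$ and evaluate that polynomial.

Our results do not contradict the experiments of \cite{ENS}, which concern small random reservoirs. Feedback may greatly improve a reservoir that is poorly matched to its task. Corollary \ref{cor} says that, for the nonlinear tasks studied here, a design fixed in advance can asymptotically match any such improvement.

The theorems concern independent inputs, expected error and typical tasks of finite order. They make no claim about specially structured families of tasks. The constructions use exponentially small signals and are meant to establish sharpness in the noiseless model. We leave open the node factor under measurement noise, and for tasks whose coefficients decay only polynomially.

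\appendix

\section{The Least Singular Value of a Gaussian Hankel Matrix}

Related estimates for random Toeplitz matrices and random Pad\'e approximants appear in \cite{PanQian,DV}. We give a direct proof of the bound that we need. It was suggested by Rump's theorem that the structured and unstructured distances of a Hankel matrix to singularity coincide \cite{Rump}.

\begin{lemma}[Polynomial small-ball bound]\label{lem:hankel}
Let $g\in\R^{2l-1}$ be standard Gaussian, and let $\chi(g)$ be the least singular value of $T(g)=(g_{1+i+j})_{0\le i,j<l}$. Then $\mathbb P(\chi\le t)\le3l^{5/2}t$ for all $t>0$.
\end{lemma}

\begin{proof}
The function $\chi$ is Lipschitz, and $\det T$ is a nonzero polynomial. Hence $\chi$ is positive and differentiable almost everywhere. At such a point $g$, take a real unit eigenvector $\xi$ of the symmetric matrix $T(g)$ with eigenvalue $\pm\chi(g)$. The function $g'\mapsto\|T(g')\xi\|$ lies above $\chi$ and agrees with it at $g$, so the two gradients agree there. Thus $\nabla\chi$ is, up to sign, the coefficient vector of $\xi(\lambda)^2$, where $\xi(\lambda)=\sum_i\xi_i\lambda^i$.

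By Parseval's identity, $\|\nabla\chi\|^2$ is the mean of $|\xi(\lambda)|^4$ on the unit circle, which is at least one. Therefore $\sum_j|\partial_j\chi|\ge1$ almost everywhere.

Fix every coordinate except $g_j$. For all but finitely many $\tau>0$, the expression $\det(T^2-\tau^2\mathbb I)$ is a nonzero polynomial of degree at most $2l$ in $g_j$. The equation $\chi=\tau$ then has at most $2l$ solutions. The one-dimensional area formula gives
\[
\int_{\{\chi\le t\}}|\partial_j\chi|\,dg_j\le2lt.
\]
Bounding the Gaussian density of $g_j$ and summing over $j$ yields
\[
\mathbb P(\chi\le t)\le\frac{(2l-1)\,2lt}{\sqrt{2\pi}}\le3l^{5/2}t.\qedhere
\]
\end{proof}

\end{document}
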